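\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Best Constants in the Student's $t$ Tail Bound and in the Regret Bound of UCB1-Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Student tail bound of \citet{Orabona15} was conjectured by \citet{AuerCF02} in order to bound the regret of UCB1-Normal by $A\log n\sum_i\sigma_i^2/\Delta_i+(B\log n+C)\sum_i\Delta_i$, with $A=256$ and $B=8$. I find the best constants in the tail bound, and then in the regret bound, over all policies that do not know the horizon. The main result, Theorem~\ref{theo:main}, says that a finite $C$ exists if and only if $A>2$ and $B>\max_{y>0}\{2/\log(1+1/y)-Ay\}$. It also gives the exact asymptotics of the best $C$ at the boundary of this region: $C$ diverges logarithmically at the curved part, and as $3(2e)^{-1/2}(A-2)^{-5/2}$ at the straight part.
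\end{abstract}

One function appears throughout, so we start with its properties.
\begin{lemma}
\label{lemma:g}
Let $g(y)=2/\log(1+1/y)$ for $y>0$. There is $c_0>0$ such that
\[
2y\leq g(y)\leq 2y+1-\frac{c_0}{1+y}~.
\]
For $A>2$, the maximum $B^*(A)=\max_{y>0}\{g(y)-Ay\}$ lies in $(0,1)$ and is attained at a unique point $y_A$. Let $\psi(y)=(Ay+B^*(A))/g(y)$. If $0<y_-<y_A<y_+$, there is $c>0$ such that $\psi(y)\geq1+c(y-y_A)^2$ on $[y_-,y_+]$ and $\psi(y)\geq1+c$ elsewhere.
\end{lemma}
\begin{proof}
Write $g(y)=2\int_0^1y^{1-w}(1+y)^w\,dw$. For $0<w<1$, the integrand lies strictly between $y$ and $y+w$, and its second derivative in $y$ is $-w(1-w)y^{-1-w}(1+y)^{w-2}$. So $2y<g(y)<2y+1$ and $g''<0$. The positive continuous function $(1+y)(2y+1-g(y))$ tends to $1$ at $0$ and to $1/6$ at $\infty$, which gives $c_0$.

The function $g(y)-Ay$ is strictly concave, positive for small $y$, and has limits $0$ at $0$ and $-\infty$ at $\infty$. This gives the claims on $B^*(A)$, and $\psi>1$ except at $y_A$. The quadratic bound follows from Taylor's formula. The last bound holds because $\psi$ tends to $\infty$ at $0$ and to $A/2>1$ at $\infty$.
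\end{proof}

The next lemma describes the normalized Mills ratio studied by \citet{Orabona15}. Its last inequality is classical \citep{Soms76}.
\begin{lemma}
\label{lemma:mills}
Let $X$ have the Student density $f_\nu$ with $\nu>0$ degrees of freedom, and put
\[
Q_\nu(a)=\frac{P[X\geq a]}{f_\nu(a)\sqrt{1+a^2/\nu}},\qquad \rho=\frac{a}{\sqrt{\nu+a^2}}~.
\]
Then $Q_\nu$ is decreasing, $Q_\nu(-\infty)=\infty$, and $Q_\nu(0)=\frac{1}{2f_\nu(0)}\geq\sqrt{\pi/2}$. For $a>0$,
\[
\frac1{\sqrt\nu}\leq Q_\nu(a)\leq\frac1{\rho\sqrt\nu}~.
\]
\end{lemma}
\begin{proof}
Write $a=\sqrt\nu\sinh b$, so that $\rho=\tanh b$. Substituting $x=\sqrt\nu\sinh(b+v)$ in the tail integral gives
\[
Q_\nu(a)=\sqrt\nu\int_0^\infty(\cosh v+\rho\sinh v)^{-\nu}\,dv~.
\]
This decreases in $\rho$, and the two bounds follow from $e^{\rho v}\leq\cosh v+\rho\sinh v\leq e^v$. The values at $-\infty$ and $0$ are read from the definition. Finally, $\Gamma(x+\frac12)\leq\sqrt x\,\Gamma(x)$ gives $f_\nu(0)\leq1/\sqrt{2\pi}$.
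\end{proof}

So the best constant bound on $Q_\nu$ over $a\geq0$ is $1/(2f_\nu(0))$, and there is none over $a<0$. This corrects Theorem~1 of \citet{Orabona15}, whose proof drops a factor $\sqrt{2\pi}$ from a Gaussian integral. The constant $\frac12+\frac1{\sqrt\nu}$ stated there fails at $a=0$ for all $\nu\geq2$, and also for $\nu=1$, where $Q_1(0)=\pi/2$. The corollary of that paper is nevertheless true, and its sharp form is as follows.
\begin{cor}
\label{cor:range}
Let $\lambda>0$ and $b_0,b_1\geq0$. The bound $P[X\geq a]\leq e^{-\lambda a^2}$ holds for all $\nu>0$ and all $0\leq a\leq\sqrt{b_1\nu+b_0}$ if and only if $2\lambda b_1\leq\log(1+b_1)$ and $\lambda b_0\leq\log2$.
\end{cor}
\begin{proof}
By Lemma~\ref{lemma:mills}, for $a\geq0$,
\[
\frac{f_\nu(0)}{\sqrt\nu}\left(1+\frac{a^2}\nu\right)^{-\nu/2}\leq P[X\geq a]\leq\frac12\left(1+\frac{a^2}\nu\right)^{-\nu/2}.
\]
Under the two conditions, the concave function $\log2+\frac\nu2\log(1+\frac x\nu)-\lambda x$ is nonnegative at $x=0$ and at $x=b_1\nu+b_0$, hence in between. Conversely, taking $a^2=b_1\nu$ and $\nu\to\infty$ gives the first condition. Taking $a^2=b_0$ and $\nu\to0$ gives the second, since $P[X\geq a]\geq\frac12-af_\nu(0)\to\frac12$.
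\end{proof}

For $\lambda=1/4$ the best affine range is therefore $a^2\leq(2.5128\ldots)\nu+4\log2$, against $2\nu+2.44$ in \citet{Orabona15} and $2\nu+2$ in Conjecture~1 of \citet{AuerCF02}.

To find the limits of the regret bound, we must control all sample sizes at once. Under $P_\theta$, let $Y_1,Y_2,\dots$ be independent $\mathcal N(\theta,1)$ variables, and put
\[
S_s=\sum_{j\leq s}Y_j,\qquad V_s=\sum_{j\leq s}Y_j^2,\qquad q_s=\frac{\max(S_s,0)^2}{sV_s},\qquad \hat y_s=\frac1{q_s}-1~.
\]
If $S_s\leq0$ then $\hat y_s=\infty$. Otherwise, for $s\geq2$, $\hat y_s$ is the empirical variance divided by the squared empirical mean, and the Student statistic is $\sqrt{(s-1)/\hat y_s}$. Lemma~\ref{lemma:mills} gives
\begin{equation}
\label{eq:fixed}
P_0[\hat y_{\nu+1}\leq y]\leq\min\left\{\frac12,\sqrt{\frac{1+y}{2\pi\nu}}\right\}e^{-\nu/g(y)}~.
\end{equation}
For a continuous, strictly increasing $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(\infty)=\infty$, define
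\[
\tau(\varphi)=\inf\{s\geq2:\ s-1\geq\varphi(\hat y_s)\}~.
\]
In particular, $\tau(hg)$ is the first time at which the Student statistic $x$ is positive and $\sqrt{\nu\log(1+x^2/\nu)}\geq\sqrt{2h}$, with $\nu=s-1$. This is the transformation used by \citet{Wallace59} and \citet{Orabona15}.

The following maximal inequality is proved with the scale-invariant martingales of \citet{Lai76}; see also \citet{WangR23}.
\begin{theorem}
\label{theo:max}
For $h\geq6$ and $n\geq2$,
\[
P_0[\tau(hg)\leq n]\leq e^{-h}\left(2\sqrt h+\left(1-\frac{2e}h\right)^{-3/2}\sqrt{\frac{2h+1}{8\pi}}\,\log(nh)\right).
\]
\end{theorem}
\begin{proof}
The boundary is crossed at $s=\nu+1$ when $\hat y_s\leq r^{-2}$, where $r=\sqrt{e^{2h/\nu}-1}$. If $\nu<2h$ then $1+r^{-2}\leq e/(e-1)$. By \eqref{eq:fixed} and $\sum_{\nu<2h}\nu^{-1/2}\leq2\sqrt{2h}$, these crossings have total probability at most $2\sqrt h\,e^{-h}$.

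For the others, let $\mathcal G_s$ be generated by $(Y_1,\dots,Y_s)/\sqrt{V_s}$. These $\sigma$-fields increase, so
\[
\Lambda_s(\theta)=E_0\big[e^{\theta S_s-s\theta^2/2}\,\big|\,\mathcal G_s\big]
\qquad\text{and}\qquad
M_s=\int_{1/\sqrt n}^{\sqrt h}\Lambda_s(\theta)\,\frac{d\theta}\theta
\]
are nonnegative martingales under $P_0$, with $E_0M_s=\frac12\log(nh)$. Under $P_0$, the variable $\chi=\sqrt{V_s}$ is independent of $\mathcal G_s$ and has density proportional to $x^{s-1}e^{-x^2/2}$. Hence $\Lambda_s(\theta)$ is the value of $E[e^{v\rho\chi-v^2/2}]$ at $v=\theta\sqrt s$ and $\rho=S_s/\sqrt{sV_s}$. It increases with $\rho$, and at a crossing $\rho\geq r/\sqrt{1+r^2}$. For $\rho=r/\sqrt{1+r^2}$, completing the square and rescaling $\chi$ give
\[
E\big[e^{v\rho\chi-v^2/2}\big]=(1+r^2)^{s/2}E\big[e^{-(v-r\chi)^2/2}\big]=e^h\sqrt{2\pi(1+r^2)}\;p_U(v)~.
\]
Here $p_U$ is the density of $U=r\chi+Z$, with $Z$ standard normal and independent of $\chi$. Let $F=\{1\leq U\leq\sqrt{hs}\}$. By H\"older's inequality, at a crossing with $s\leq n$,
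\[
M_s\geq e^h\sqrt{2\pi(1+r^2)}\;E\left[\frac{\mathbf 1_F}{U}\right]\geq e^h\sqrt{\frac{2\pi(1+r^2)}{EU^2}}\;P[F]^{3/2}~.
\]
Moreover,
\[
\frac{EU^2}{1+r^2}=\frac{1+sr^2}{1+r^2}=1+\nu\big(1-e^{-2h/\nu}\big)\leq1+2h~.
\]
Now let $\nu\geq2h$, so that $1+r^2\leq e$. The Gamma inequality in Lemma~\ref{lemma:mills} gives $E\chi\geq\sqrt\nu$, so $\operatorname{Var}\chi\leq1$. Thus $EU\geq r\sqrt\nu\geq\sqrt{2h}$ and $\operatorname{Var}U\leq e$, and
\[
P[U<1]\leq\frac e{(\sqrt{2h}-1)^2}\leq\frac eh,\qquad P[U>\sqrt{hs}]\leq\frac{1+sr^2}{hs}\leq\frac eh~.
\]
So such a crossing forces $M_s\geq e^h(1-2e/h)^{3/2}\sqrt{2\pi/(2h+1)}$. Ville's maximal inequality completes the proof.
\end{proof}

Next we bound the mean of the same stopping times when $\theta>0$. For fixed $\theta$, terms like the $-\frac12$ in part (c) are familiar from nonlinear renewal theory \citep{Woodroofe82}. Here the bounds must be uniform in $\theta$.
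\begin{lemma}
\label{lemma:time}
Let $\theta>0$ and $y=\theta^{-2}$.
\begin{itemize}
\item[(a)] For $h>0$, $E_\theta\tau(hg)\leq(h+1)g(y)+2$.
\item[(b)] If $\varphi(x)=ax+b$ with $a\geq b>0$, then $E_\theta\tau(\varphi)\leq(a+2)y+b+4$.
\item[(c)] For every $\eta>0$ there is $c_\eta$, independent of $\theta$, such that for $h\geq c_\eta$,
\[
E_\theta\tau(hg)\leq\left(h-\tfrac12+\eta\right)g(y)+c_\eta~.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $p=\theta^2/(1+\theta^2)$, $u=\theta/(1+\theta^2)$, and
\[
\xi_j=\theta Y_j-\frac{\theta^2}2-\frac{\theta u}2Y_j^2=\frac12-\frac{1+\theta^2}2(1-uY_j)^2,\qquad\Xi_s=\sum_{j\leq s}\xi_j~.
\]
Then $E_\theta\xi_j=0$ and $\xi_j\leq\frac12$. Expanding, we find that $\frac{s(q_s-p)}{2(1-p)}=\Xi_s+\gamma_s$, where
\[
\gamma_s=\frac{1+\theta^2}2\left(\frac{\max(S_s,0)^2}{V_s}-2uS_s+u^2V_s\right)\geq0~.
\]

The stopping condition is $(s-1)k(q_s)\geq1$, where $k(q)=1/\varphi(1/q-1)$. We have $k(q)=-\frac1{2h}\log(1-q)$ in (a) and (c), and $k(q)=q/(a(1-q)+bq)$ in (b). Both functions are convex and increasing on $[0,1)$. With $\kappa=2(1-p)k'(p)$, the tangent at $p$ gives $k(q_s)\geq k(p)+\kappa(\Xi_s+\gamma_s)/s$. So, for any $J\geq0$ and $\gamma'_s=\min(\gamma_s,J)$, the time $\tau(\varphi)$ is at most
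\[
T=\inf\left\{s\geq2:\ (s-1)k(p)+\kappa\left(1-\tfrac1s\right)(\Xi_s+\gamma'_s)\geq1\right\}.
\]
For $2\leq s\leq T$ this condition fails at $s-1$, also when $s=2$. Rearranging,
\begin{equation}
\label{eq:wald}
(s-2)k(p)+\kappa\Xi_s\leq1+\kappa\left(\xi_s+\frac{\Xi_{s-1}}{s-1}-\frac{s-2}{s-1}\gamma'_{s-1}\right)\leq1+\kappa~.
\end{equation}
Apply Wald's identity at $s=\min(T,n)$ and let $n\to\infty$. This gives
\[
E_\theta T\leq\frac{1+\kappa}{k(p)}+2=(1+\kappa)\varphi(y)+2~.
\]
In (a) we have $\kappa=1/h$. In (b) we have $\kappa/k(p)\leq2/p=2y+2$. This proves both parts.

For (c), put $D=1/g(y)$. Part (a) covers any range $\theta\geq\theta_0>0$. It is therefore enough to prove $\limsup(DE_\theta T-h)\leq-\frac12$ along every sequence with $h\to\infty$ and $\theta\to0$. Take $J=\min(\sqrt h,1/\theta)$ and $m=\lceil h/D\rceil$. Then $D\sim\theta^2/2$ and $m\theta^2\sim2h$. Write $Z_j=Y_j-\theta$. Since $\xi_j=\theta Z_j-\frac{\theta u}2(Y_j^2-E_\theta Y_j^2)$, we have $E_\theta\xi_j^4=O(\theta^4)$.

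Now $T$ is the first $s\geq2$ with $(1-\frac1s)(sD+\Xi_s+\gamma'_s)\geq h$. Kolmogorov's inequality gives $\max_{s\leq2m}|\Xi_s|=O_P(\sqrt h)$, so $T/m\to1$ in probability. By \eqref{eq:wald} and Wald's identity,
\[
D(E_\theta T-2)-h\leq E_\theta\xi_T+E_\theta\frac{\Xi_{T-1}}{T-1}-E_\theta\left[\frac{T-2}{T-1}\gamma'_{T-1}\right].
\]
We bound the three terms in order.

Let $T'$ be the first $s$ with $sD+\Xi_s\geq h-J-1$. This walk is at least $h-J$ at time $T$, and its steps are at most $1$ once $D\leq\frac12$. So $T'<T$. Wald's identity gives $DE_\theta T'\geq h-J-1$, hence $E_\theta(T-T')\leq(J+2)/D+2$. Therefore
\[
E_\theta\xi_T^4\leq E_\theta\sum_{T'<j\leq T}\xi_j^4=E_\theta(T-T')\,E_\theta\xi_1^4=O(J\theta^2)\to0,
\]
and the first term tends to $0$.

The variable $\Xi_{T-1}/(T-1)$ is at most $\frac12$ and tends to $0$ in probability. So the upper limit of the second term is at most $0$.

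For the third, note that $Y_j-uY_j^2=Z_j-u(Y_j^2-E_\theta Y_j^2)$, where the last summand has variance $O(\theta^2)$. Kolmogorov's inequality and $T/m\to1$ give, at $s=T-1$,
\[
\frac{S_s-uV_s}{\sqrt m}=\frac{Z_1+\dots+Z_m}{\sqrt m}+o_P(1),\qquad\frac{V_s}m=1+o_P(1)~.
\]
As $u\sqrt m\to\infty$, we have $S_s>0$ with probability tending to $1$, and then $\gamma_s=(1+\theta^2)(S_s-uV_s)^2/(2V_s)$. Since $J\to\infty$, the variable $\gamma'_{T-1}$ converges in law to $Z_1^2/2$. By Fatou's lemma, the last expectation has lower limit at least $\frac12$.
\end{proof}

The next lemma matches Theorem~\ref{theo:max} and Lemma~\ref{lemma:time}(c), for arbitrary stopping times and including the constant. The idea of averaging the likelihood ratio over $\theta$ comes from the theory of tests of power one; see \citet{Lorden73} and \citet{Pollak78}. Put
\[
w_\varepsilon(n)=\frac{(\log n)^{3/2}}{2\sqrt{\pi e}\;n^{1+\varepsilon}}~.
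\]
\begin{lemma}
\label{lemma:lower}
For $0<\delta<\frac18$ there is $n_\delta$ with the following property. Let $n\geq n_\delta$ and $0\leq\varepsilon\leq\delta$. Let $\tau\leq n$ be a stopping time, which may use independent randomness whose law does not depend on $\theta$. If
\[
E_\theta\tau\leq2(1+\varepsilon)\theta^{-2}\log n+n^\delta\qquad\text{for all }\theta\in I=[n^{-1/2+\delta},n^{-\delta}],
\]
then $P_0[\tau\leq\delta n]\geq(1-7\delta)w_\varepsilon(n)$.
\end{lemma}
\begin{proof}
Put $L=\log n$ and $\alpha=P_0[\tau\leq\delta n]$. We may assume $\alpha\leq n^{-1+\delta/2}$, since otherwise the claim holds for large $n$. All estimates below are uniform in $\theta\in I$, $\varepsilon$ and $\tau$. Define
\[
W_s=S_s-\theta s,\qquad m=\frac{2(1-\delta)L}{\theta^2},\qquad F=\{m\leq\tau\leq\delta n\},\qquad H=\frac{\theta^2}2E_\theta\tau~.
\]
Then $m\leq\delta n$ for large $n$, and $H\leq(1+\varepsilon)L+o(1)$. The log-likelihood ratio of $P_\theta$ to $P_0$ at time $\tau$ is $\theta W_\tau+\theta^2\tau/2$.

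Markov's inequality gives $P_\theta[\tau>\delta n]=O(Ln^{-2\delta})$. If $\tau<m$, then either the log-likelihood ratio is at most $(1-3\delta/4)L$, or $\max_{s\leq m}\theta W_s>\delta L/4$. A change of measure and the Gaussian maximal inequality give
\[
P_\theta[\tau<m]\leq\alpha n^{1-3\delta/4}+\exp\left(-\frac{(\delta L/4)^2}{2\theta^2m}\right)\leq n^{-\delta/4}+n^{-\delta^2/64}~.
\]
So $P_\theta[F^c]\leq n^{-c}$ for large $n$, with $c=c(\delta)>0$.

On $\{\tau\geq1\}$, the function $\theta\mapsto\sqrt{\tau/(2\pi)}\,e^{-(S_\tau-\theta\tau)^2/(2\tau)}$ is a probability density. Hence
\[
\alpha\geq\int_IE_0\left[\mathbf 1_F\sqrt{\frac\tau{2\pi}}\,e^{-W_\tau^2/(2\tau)}\right]d\theta\geq\int_I\sqrt{\frac m{2\pi}}\,E_\theta\big[\mathbf 1_Fe^{-\zeta}\big]\,d\theta,
\]
where $\zeta=\theta W_\tau+\theta^2\tau/2+W_\tau^2/(2m)$. Wald's identities give $E_\theta W_\tau=0$ and $E_\theta W_\tau^2=E_\theta\tau$. With the Cauchy--Schwarz inequality,
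\[
E_\theta[\zeta\mathbf 1_F]\leq\sqrt{2HP_\theta[F^c]}+H+\frac H{2(1-\delta)L}\leq(1+\varepsilon)L+\frac12+\frac\delta{1-\delta}+o(1)~.
\]
Dividing by $P_\theta[F]$ changes the right side by $o(1)$. Apply Jensen's inequality conditionally on $F$, and use $\int_Id\theta/\theta=(\frac12-2\delta)L$. We get
\[
\alpha\geq(1-o(1))\,(1-4\delta)\sqrt{1-\delta}\;e^{-\delta/(1-\delta)}\,w_\varepsilon(n),
\]
and the factor in front of $w_\varepsilon(n)$ eventually exceeds $1-7\delta$.
\end{proof}

We now turn to the bandit problem. There are $K\geq2$ arms, and arm $i$ gives independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards, with $\sigma_i>0$. A policy may be randomized, and knows neither the parameters nor the horizon. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and put $y_i=\sigma_i^2/\Delta_i^2$ when $\Delta_i>0$. If arm $i$ is played $N_i(n)$ times in $n$ rounds, the regret is $R_n=\sum_i\Delta_iEN_i(n)$. Theorem~4 of \citet{AuerCF02}, which relies on their Conjecture~1, states that UCB1-Normal satisfies
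\begin{equation}
\label{eq:acf}
R_n\leq A\log n\sum_{i:\Delta_i>0}\frac{\sigma_i^2}{\Delta_i}+(B\log n+C)\sum_i\Delta_i
\end{equation}
for all $n\geq1$ and all such problems, with $(A,B,C)=(256,8,1+\pi^2/2)$.

Our upper bounds use the following policy, defined by functions $\varphi_5\leq\varphi_6\leq\cdots$. Let $\bar X_{i,s}$ and $\hat\sigma_{i,s}^2$ be the empirical mean and variance, with divisor $s$, of the first $s$ rewards of arm $i$. Play each arm twice. In each later round $t$, play an arm that maximizes the index
\[
\min_{2\leq s\leq N_i(t-1)}\left\{\bar X_{i,s}+\frac{\hat\sigma_{i,s}}{\sqrt{\varphi_t^{-1}(s-1)}}\right\},
\]
where a term is $+\infty$ if $s-1\leq\varphi_t(0+)$. For $\varphi_t(y)=ay+b$, the bonus is $\hat\sigma_{i,s}\sqrt{a/(s-1-b)}$. This is the bonus of UCB1-Normal with the forced plays subtracted from the count. For $\varphi_t=hg$, it is $\hat\sigma_{i,s}\sqrt{e^{2h/(s-1)}-1}$, a form used by \citet{ChanH19} and, with other exponents, by \citet{BurnetasK96} and \citet{CowanHK15}.
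\begin{lemma}
\label{lemma:policy}
For this policy, $n\geq5$, and $\theta_i=\Delta_i/\sigma_i>0$,
\[
EN_i(n)\leq E_{\theta_i}\tau(\varphi_n)+\sum_{t=5}^nP_0[\tau(\varphi_t)\leq t]~.
\]
\end{lemma}
\begin{proof}
Map each reward $x$ of arm $j$ to $(\mu^*-x)/\sigma_j$, and let $\tau_j(\varphi)$ be the stopping time of the resulting sequence. The index of arm $j$ in round $t$ is at most $\mu^*$ exactly when $\tau_j(\varphi_t)\leq N_j(t-1)$. Fix an optimal arm $*$. Suppose that arm $i$ is played in a round $t\leq n$ with $N_i(t-1)\geq\tau_i(\varphi_n)$. Then $t>2K$ and $\tau_i(\varphi_t)\leq\tau_i(\varphi_n)$, so the index of $i$ is at most $\mu^*$. The same then holds for $*$, so $\tau_*(\varphi_t)\leq t$. Thus $N_i(n)\leq\tau_i(\varphi_n)+\sum_{t=5}^n\mathbf 1\{\tau_*(\varphi_t)\leq t\}$.
\end{proof}

For example, take $\varphi_t=(3\log t-1)g$. By \eqref{eq:fixed}, the sum is at most $\sum_{t\geq5}e/(2t^2)\leq e/8$. Lemmas~\ref{lemma:g} and~\ref{lemma:time}(a) then give \eqref{eq:acf} with $(A,B,C)=(6,3,2.4)$. For $n\leq4$ this holds because $N_i(n)\leq2$.

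How far can one go? \citet{BurnetasK96} proved that $\liminf_nEN_i(n)/\log n\geq g(y_i)$ for every policy with subpolynomial regret on all problems. So $A\geq2$ is necessary, and for $A>2$ so is $B\geq B^*(A)$. On each fixed problem this limit is attained by \citet{HondaT14} and by \citet{CowanHK15}; \citet{Ramdas26} treats general reward classes. These results do not yield \eqref{eq:acf}. The last is asymptotic, and the remainders in the first two grow with the variance of the optimal arm, which \eqref{eq:acf} does not allow. I am not aware of an earlier determination of the attainable pairs $(A,B)$, or of the size of $C$.
\begin{theorem}
\label{theo:main}
Let $C^*(A,B)$ be the infimum of the constants $C$ for which some policy satisfies \eqref{eq:acf} for all $n\geq1$ and all Gaussian problems, with $\inf\emptyset=\infty$.
\begin{itemize}
\item[(a)] $C^*(A,B)$ is finite if and only if $A>2$ and $B>B^*(A)$.
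\item[(b)] For fixed $A>2$, as $B\downarrow B^*(A)$,
\[
C^*(A,B)\sim g(y_A)\log\frac1{B-B^*(A)}~.
\]
\item[(c)] For fixed $B\geq1$, as $A\downarrow2$,
\[
C^*(A,B)\sim\frac3{\sqrt{2e}}\,(A-2)^{-5/2}~.
\]
\end{itemize}
The lower bounds already hold for two arms.
\end{theorem}
\begin{proof}
The function $C^*$ is nonincreasing in each argument, so (a) follows from (b) and (c). In (b), write $B^*=B^*(A)$, $\beta=B-B^*\in(0,1)$, and $g_A=g(y_A)=Ay_A+B^*$.

\emph{Upper bound in (b).} Fix $0<y_-<y_A<y_+$, and take $c$ from Lemma~\ref{lemma:g}. For $H>0$, use the policy with
\[
\varphi_t(y)=(Ay+B^*)\ell_t+\min(H,\ell_t),\qquad\ell_t=\log t-1~.
\]
Since $B^*+1<2<A$, Lemma~\ref{lemma:time}(b) applies and gives
\[
E_{\theta_i}\tau(\varphi_n)\leq(Ay_i+B^*)\log n+H+4~.
\]
If $\tau(\varphi_t)=\nu+1$, then $\nu>\varphi_t(0+)$ and $\hat y_{\nu+1}\leq z_\nu$, where $z_\nu=\varphi_t^{-1}(\nu)$. By definition,
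\[
\frac\nu{g(z_\nu)}=\psi(z_\nu)\ell_t+\frac{\min(H,\ell_t)}{g(z_\nu)}~.
\]
If $z_\nu\notin[y_-,y_+]$, this gives $\nu\geq(1+c)\ell_tg(\hat y_{\nu+1})$. By Theorem~\ref{theo:max}, the probability that this happens for some $\nu<t$ is $O((\log t)^{3/2}t^{-1-c})$, which is summable. If $z_\nu\in[y_-,y_+]$, then $\nu\geq Ay_-\ell_t$, and \eqref{eq:fixed} gives
\[
P_0[\hat y_{\nu+1}\leq z_\nu]\leq O\big(\ell_t^{-1/2}\big)\exp\left(-\ell_t-c\ell_t(z_\nu-y_A)^2-\frac{\min(H,\ell_t)}{g(y_+)}\right).
\]
The points $z_\nu$ are spaced $1/(A\ell_t)$ apart, so $\sum_\nu e^{-c\ell_t(z_\nu-y_A)^2}=O(\ell_t^{1/2})$. This cancels against the factor supplied by the Mills ratio. These values of $\nu$ therefore contribute $O(t^{-1}e^{-H/g(y_+)}+t^{-1-1/g(y_+)})$ in total. Hence, for some $c_1\geq1$ independent of $H$ and $n$,
\[
\sum_{t=5}^nP_0[\tau(\varphi_t)\leq t]\leq c_1e^{-H/g(y_+)}\log n+c_1~.
\]
Take $H=g(y_+)\log(c_1/\beta)$. Lemma~\ref{lemma:policy} gives $C^*(A,B)\leq g(y_+)\log(1/\beta)+O(1)$, and $y_+$ can be arbitrarily close to $y_A$.

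\emph{Lower bound in (b).} We use the following inequality \citep[Lemma~1]{KaufmannCG16}. Let two Gaussian problems $P$ and $P'$ differ only in arm $j$. Let $T$ be a bounded stopping time of the game, and let the event $F$ be determined by the first $T$ rounds. Then
\begin{equation}
\label{eq:kl}
E[N_j(T)]\,\mathrm{KL}(P_j\|P'_j)\geq P[F]\log\frac1{P'[F]}-\log2~.
\end{equation}
The plan is to show that ordinary exploration of an arm with $y_i=y_A$ uses almost all the plays that \eqref{eq:acf} allows, while rare long mistakes add more. The $1/m$ tail of those mistakes is in the spirit of \citet{FanG21}.

Suppose that a policy satisfies \eqref{eq:acf}. We may assume $0\leq C\leq g_A\log(1/\beta)$. Let $\beta$ be small, $N=\lceil e^{1/\beta}\rceil$, $L=\log N$, and $M=\lceil\sqrt N\rceil$. Then $\beta L\leq2$ and $C=O(\log L)$. The implied constants depend only on $A$. Put $\rho=(1+y_A)^{-1/2}$ and consider three problems:
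\[
\begin{array}{c|c|c}
 & \text{arm 1} & \text{arm 2}\\ \hline
P & \mathcal N(0,L^2) & \mathcal N(-1,y_A)\\
P' & \mathcal N(-1-\rho L,\ (1-\rho^2)L^2) & \mathcal N(-1,y_A)\\
P'' & \mathcal N(0,L^2) & \mathcal N(1/L,\ y_A+(1+1/L)^2)
\end{array}
\]
The suboptimal arm has $y_2=y_A$ in $P$, $y_1=y_A$ in $P'$, and $y_1=L^4$ in $P''$. In particular,
\begin{equation}
\label{eq:budget}
EN_2(N)\leq g_AL+O(\log L)~.
\end{equation}
The two divergences that we need are
\begin{align*}
\mathrm{KL}(P'_1\|P_1)&=-\frac12\log(1-\rho^2)+\frac\rho L+\frac1{2L^2}=\frac1{g_A}+O(1/L),\\
\mathrm{KL}(P_2\|P''_2)&=\frac12\log\left(1+\frac{(1+1/L)^2}{y_A}\right)=\frac1{g_A}+O(1/L)~.
\end{align*}

First take $F=\{N_2(N)<M\}$. Let $T$ be the round of the $M$-th play of arm 2, or $N$ if that is earlier. By \eqref{eq:acf} and Markov's inequality, $P[F]\geq1-O(L/M)$ and $P''[F]=O(L^5/N)$. Applying \eqref{eq:kl} to $P$ and $P''$ gives
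\[
E\min(N_2(N),M)\geq g_AL-O(\log L)~.
\]
Next, for $M<m\leq N/2$, take $F=\{N_2(2m)\geq m\}$ and $T=2m$. By \eqref{eq:acf}, $E'N_1(2m)\leq g_A\log(2m)+2+C$, so $P'[F]\geq1-O(L/m)$. Applying \eqref{eq:kl} to $P'$ and $P$, in this order, gives $\log(1/P[F])\leq\log m+C/g_A+O(1)$. Thus $P[N_2(N)\geq m]\geq c_2e^{-C/g_A}/m$ for some $c_2>0$. Summing,
\begin{align*}
EN_2(N)&=E\min(N_2(N),M)+\sum_{m>M}P[N_2(N)\geq m]\\
&\geq g_AL-O(\log L)+\frac{c_2}3Le^{-C/g_A}~.
\end{align*}
With \eqref{eq:budget}, this yields $Le^{-C/g_A}=O(\log L)$. Since $L\geq1/\beta$, we obtain $C\geq(1-o(1))g_A\log(1/\beta)$.

\emph{Upper bound in (c).} Let $0<\eta<\frac12$ and $0\leq\varepsilon\leq\eta$. Use the policy with $\varphi_t=h_tg$, where $h_t=(1+\varepsilon)\log t+\frac12-\eta$. By Theorem~\ref{theo:max}, for large $t$ and uniformly in $\varepsilon$,
\[
P_0[\tau(\varphi_t)\leq t]\leq(1+o(1))\sqrt{1+\varepsilon}\;e^\eta w_\varepsilon(t)\leq e^{2\eta}w_\varepsilon(t)~.
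\]
Apply Lemmas~\ref{lemma:policy} and~\ref{lemma:time}(c), and use $N_i(n)\leq n$ for small $n$. For all $n\geq1$,
\begin{equation}
\label{eq:upper}
EN_i(n)\leq(1+\varepsilon)g(y_i)\log n+e^{2\eta}\sum_{t\leq n}w_\varepsilon(t)+c'_\eta,
\end{equation}
where $c'_\eta$ depends only on $\eta$. The function $w_\varepsilon$ is unimodal and uniformly bounded. Comparing with an integral, as $\varepsilon\downarrow0$,
\[
\sum_{t\geq1}w_\varepsilon(t)=\frac{\Gamma(5/2)}{2\sqrt{\pi e}}\,\varepsilon^{-5/2}+O(1)=\frac3{\sqrt{2e}}\,(2\varepsilon)^{-5/2}+O(1)~.
\]
Define $\varepsilon>0$ by $A=2+2\varepsilon+2\varepsilon^2/c_0$, so that $2\varepsilon\sim A-2$. If $\varepsilon\leq c_0/2$, then for every $y>0$ either $\varepsilon\leq c_0/(1+y)$ or $y\geq c_0/(2\varepsilon)$. In both cases Lemma~\ref{lemma:g} gives
\[
(1+\varepsilon)g(y)\leq2(1+\varepsilon)y+1+\varepsilon-\frac{c_0}{1+y}\leq Ay+1~.
\]
So \eqref{eq:upper} implies \eqref{eq:acf} for $B\geq1$. Let $A\downarrow2$ and then $\eta\downarrow0$.

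\emph{Lower bound in (c).} Let $0<\delta<\frac18$, $0\leq\varepsilon\leq\delta$, and $n_\delta\leq n_1\leq N$. Suppose that on every two-armed problem the suboptimal arm satisfies $EN_i(n)\leq2(1+\varepsilon)y_i\log n+G$ for all $n\leq N$, where $G+1\leq n_1^\delta$. We claim that
\begin{equation}
\label{eq:lower}
G+1\geq(1-8\delta)\sum_{n=n_1}^Nw_\varepsilon(n)~.
\end{equation}
Let arm 1 be $\mathcal N(-\theta,1)$ and arm 2 be $\mathcal N(-d,d^4)$. For $\theta>d$ we have $y_1=(\theta-d)^{-2}$, and for $\theta=0$ we have $y_2=d^2$. So, if $d>0$ is small enough in terms of $N$, then $E_0N_2(N)\leq G+1$ and
\[
E_\theta N_1(n)\leq2(1+\varepsilon)\theta^{-2}\log n+G+1\qquad\text{for }n\leq N,\ \theta\geq N^{-1/2}~.
\]
The count $N_1(n)$ is a stopping time for the negated rewards of arm 1. The rewards of arm 2 and the randomness of the policy serve as the independent randomness. Lemma~\ref{lemma:lower} gives $P_0[N_1(n)\leq\delta n]\geq(1-7\delta)w_\varepsilon(n)$ for $n_1\leq n\leq N$. On this event $n\leq N_2(N)/(1-\delta)$, so at most $N_2(N)/(1-\delta)$ of these events occur. Taking expectations proves \eqref{eq:lower}.

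Now suppose that \eqref{eq:acf} holds with $A=2(1+\varepsilon)$. We may assume $C\leq\varepsilon^{-3}$. Take $N=\lceil\exp(\varepsilon^{-2})\rceil$, $n_1=\lceil\exp(\varepsilon^{-1/2})\rceil$, and $G=B\log N+C$. For small $\varepsilon$, the conditions of \eqref{eq:lower} hold. Since $\varepsilon\log n_1\to0$ and $\varepsilon\log N\to\infty$, the sum in \eqref{eq:lower} is asymptotic to the full sum, hence to $3(2e)^{-1/2}(A-2)^{-5/2}$. The term $B\log N=O(\varepsilon^{-2})$ is of smaller order. Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

By part (a), the asymptotic bound of \citet{BurnetasK96} does not become a finite-time bound for all problems, even after adding any multiple of $(1+\log n)\sum_i\Delta_i$. The last corollary gives the term that has to be added.
\begin{cor}
\label{cor:excess}
Consider the numbers $\lambda\geq0$ for which there are a policy and a constant $C$ such that, for all $n\geq1$ and all Gaussian problems,
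\[
R_n\leq\sum_{i:\Delta_i>0}\frac{2\Delta_i\log n}{\log(1+\Delta_i^2/\sigma_i^2)}+\left(\lambda(\log n)^{5/2}+C\right)\sum_i\Delta_i~.
\]
Their infimum is $1/(5\sqrt{\pi e})$.
\end{cor}
\begin{proof}
We have $\sum_{t\leq n}w_0(t)=(\log n)^{5/2}/(5\sqrt{\pi e})+O(1)$. So \eqref{eq:upper} with $\varepsilon=0$ gives every $\lambda>1/(5\sqrt{\pi e})$. Conversely, since $g(y)\leq2y+1$, for large $N$ we can apply \eqref{eq:lower} with $\varepsilon=0$, $n_1=\lceil\exp(\sqrt{\log N})\rceil$, and $G=\log N+\lambda(\log N)^{5/2}+C$. Let $N\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\end{document}
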